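# Beyond Total Uncertainty: Valid Credal Sets and the Price of Separating Aleatoric from Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal sets induced by conformal prediction measure total uncertainty, and they need not contain the true label distribution. We determine what it takes to cover that distribution, and to split uncertainty into aleatoric and epistemic parts, without modelling assumptions. Each of $n$ inputs carries $m$ independent labels from $K$ classes. We prove that a credal predictor is valid under exchangeability if and only if it is dominated by a *signed* conformal e-predictor. With two labels per input, signed scores give valid credal sets that shrink to a correct model at the optimal rate $(K/n)^{1/4}$. Our main theorem shows that, for all $n$, $m$ and $K$, the minimax error of the entropy decomposition is, up to absolute constants,

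$$\log\Big(1+\frac{K}{m\min\{m,\log (nK)\}}\Big)+\frac{\log K}{\sqrt n}.$$

Separation therefore needs order $\sqrt K$ labels per input even with unlimited inputs, and order $K/\log K$ with polynomially many. For large $K$, the same threshold governs the certification of input-wise aleatoric scores.

## 1 INTRODUCTION

Conformal prediction (CP) turns a classifier into sets that contain the next label with a prescribed probability. Its p-values also define, for each input, a *credal set* of label distributions (Cella and Martin, 2022; Caprio et al., 2025). Chau et al. (2026) derive uncertainty scores from the geometry of this set. They show that it need not collapse even with an oracle classifier and unlimited calibration data. They therefore read their scores as *total* uncertainty, and leave aside its separation into label randomness (aleatoric) and model error (epistemic).

The separation matters because a better model can remove only the epistemic part. A natural route to it is a credal set that contains the true conditional distribution, which the conformal one need not do. Take two classes, an oracle classifier $f$ and the score $1-f_y(x)$. Let the label be deterministic at 1% of inputs and have law $(0.6,0.4)$ elsewhere. At the latter inputs, the p-value of the second class tends to $0.396$. The limiting credal set requires $q_2\le0.396$, so it misses the truth 99% of the time.

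Barber (2020) showed that valid sets must remain wide when each input has one label. Repeated labels, for example from several annotators, get around this obstacle (Johnson et al., 2024; Ahdritz et al., 2025). To our knowledge, neither the class of valid procedures nor the necessary number of labels was known. We therefore ask: *Which credal sets can be guaranteed to contain the truth, and how much data does it take to separate the two uncertainties?*

**Contributions.** We give four results.

**First**, we characterise all valid credal predictors exactly, at every sample size and for every number of labels per input (Theorem 3.1).

**Second**, we construct split CP for signed scores, and show that it gives rate-optimal credal sets from two labels (Proposition 3.2 and Corollary 3.3).

**Third**, we determine the minimax error of the aleatoric–epistemic decomposition, with no logarithmic gaps and no restrictions on $n$, $m$ or $K$ (Theorem 3.4).

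**Fourth**, we show that the same quantity controls how well valid credal sets can certify aleatoric uncertainty at a new input (Theorem 3.5).

## 2 PRELIMINARIES

**Notation.** The input space $\mathcal X$ is infinite, with measurable singletons. There are $K\ge2$ classes, $\Delta$ is their probability simplex, and $H$ is Shannon entropy. Logarithms are natural unless marked. We take $n,m\ge1$ and write $N=n+1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Sampling with repeated labels

An example is $Z_i=(X_i,\mathbf Y_i)$, where $\mathbf Y_i$ is an unordered *bag* of $m$ labels. Its true label distribution $Q_i\in\Delta$ is unobserved. Fitted models are treated as fixed.

**Assumption 2.1 (Sampling).** The triples $(X_i,Q_i,\mathbf Y_i)$, $i\le N$, are exchangeable. Given $Z_1,\dots,Z_n$, $X_N$ and $Q_N$, the bag $\mathbf Y_N$ consists of $m$ independent draws from $Q_N$.

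The main instance is the *i.i.d. model*. There $P$ is an arbitrary law of an input–label pair, the examples are independent, $X_i\sim P_X$, and $Q_i=P(\cdot\mid X_i)$.

We write $\mathbb E_q$ for expectation over a bag drawn from $q$, and $\bar s(x,q):=\mathbb E_q\,s(x,\mathbf Y)$. This is a polynomial in $q$ of degree at most $m$. A statistic of ordered labels becomes a function of the bag by averaging over orderings. Averaging preserves its mean and does not increase its second moment.

### 2.2 Credal predictors and uncertainty measures

**Definition 2.2 (Valid credal predictor).** A credal predictor maps $z_{1:n}$, a test input $x$ and an independent random seed to a closed set $\mathcal M(x)\subseteq\Delta$, with membership jointly measurable. It is *$\alpha$-valid* if

$$\mathbb P\{Q_N\in\mathcal M(X_N)\}\ge1-\alpha$$

under every law satisfying Assumption 2.1. It is *i.i.d. $\alpha$-valid* if this holds for every $P$ in the i.i.d. model. Its *exclusion function* is $\phi(z_{1:n};x,q):=\mathbb P\{q\notin\mathcal M(x)\}$, with probability over the seed only.

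We take $\phi$ to be symmetric in $z_1,\dots,z_n$. Shuffling the examples at random achieves this without changing performance under Assumption 2.1.

Convexity is not required. Taking the convex hull preserves validity and the total variation (TV) diameter. It also preserves the lower entropy $\underline H(\mathcal M):=\min_{q\in\mathcal M}H(q)$, the usual credal measure of aleatoric uncertainty (Abellán et al., 2006).

**Definition 2.3 (Entropy decomposition).** In the i.i.d. model, the log loss of a classifier $f:\mathcal X\to\Delta$ splits into

$$\underbrace{\mathbb E[-\log f_Y(X)]}_{\mathrm{TU}(P)}=\underbrace{\mathbb E\,H(Q)}_{\mathrm{AU}(P)}+\underbrace{\mathbb E\,\mathrm{KL}(Q\,\|\,f(X))}_{\mathrm{EU}(P)}.$$

These are the total, aleatoric and epistemic uncertainty.

## 3 FROM REPEATED LABELS TO UNCERTAINTY DECOMPOSITION

All proofs are in Appendix A.

### 3.1 Valid credal sets come from signed e-values

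A *signed e-predictor* is a bounded measurable real function $e(z_{1:n};z_N)$, symmetric in its first $n$ arguments, such that

$$\frac1N\sum_{i=1}^Ne(z_{-i};z_i)\le1,\qquad \bar e(z_{1:n};x,q):=\mathbb E_q\,e(z_{1:n};x,\mathbf Y)\ge0\tag{1}$$

for all arguments. Here $z_{-i}$ omits the $i$th example. The function $e$ may be negative, but its averages $\bar e$ may not. With $U$ uniform on $[0,1]$, define

$$\mathcal M_e(x):=\{q\in\Delta:\ \alpha\,\bar e(z_{1:n};x,q)\le U\}.$$

**Theorem 3.1 (Universality).** *Let $\alpha\in(0,1)$. A credal predictor $\mathcal M$ is $\alpha$-valid if and only if $\phi\le\alpha\bar e$ everywhere for some signed e-predictor $e$. In that case $\mathcal M_e$ is also $\alpha$-valid. Moreover, for all $z_{1:n}$, $x$ and closed $B\subseteq\Delta$,*

$$\mathbb P\{\mathcal M_e(x)\cap B\ne\emptyset\}\le\mathbb P\{\mathcal M(x)\cap B\ne\emptyset\}.\tag{2}$$

By (2), replacing $\mathcal M$ with $\mathcal M_e$ cannot increase the expected volume, upper entropy or upper probability of any event. For these criteria, it suffices to consider sublevel sets of polynomials of degree at most $m$.

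**One label.** For $m=1$, the function $\bar e$ is linear in $q$, and (1) forces $e\ge0$. Thus $e$ is an ordinary conformal e-predictor (Vovk, 2025), and $\mathcal M_e(x)$ is the simplex cut by one half-space. It contains a point mass whenever it is nonempty. By (2), every valid credal set then has lower entropy zero with probability at least $1-\alpha$.

**Why signs are needed.** If $e\ge0$ and $q\le(1+\varepsilon)Q_N$ coordinatewise, then $\bar e(q)\le(1+\varepsilon)^m\bar e(Q_N)$. Such a candidate is excluded with probability at most $\alpha(1+\varepsilon)^m$, however large $n$ is. At fixed $m$, shrinking to a non-degenerate truth therefore requires negative values.

### 3.2 Split conformal prediction with signed scores

Signed scores can be calibrated through their sum instead of their ranks.

**Proposition 3.2 (Signed split CP).** *Let $s$ be a bounded measurable score with $\bar s\ge0$ and $\mathbb E_q\,s(x,\mathbf Y)^2\le v+B\bar s(x,q)$ for all $x,q$, where $v,B>0$. Set*

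$$\hat t:=\frac{2}{\alpha N}\Big\{\Big(\sum_{i=1}^ns(Z_i)\Big)_++\sqrt{Nv}+2B\Big\}.$$

*Then $\mathcal M(x)=\{q:\bar s(x,q)\le\hat t\}$ is $\alpha$-valid. In the i.i.d. model,*

$$\mathbb E\,\hat t\le\frac5\alpha\Big\{\mathbb E\,\bar s(X,Q)+\sqrt{v/n}+B/n\Big\}.\tag{3}$$

For $m=2$ and any classifier $f$, take

$$s(x,y_1,y_2)=\sum_y\frac{(\mathbf 1\{y_1=y\}-f_y(x))(\mathbf 1\{y_2=y\}-f_y(x))}{f_y(x)+1/K}.\tag{4}$$

The resulting credal set is an ellipsoid centred at $f(x)$, intersected with $\Delta$.

**Corollary 3.3 (Two labels).** *Let $m=2$. With $v=8K$ and $B=4K$, the score (4) gives a convex $\alpha$-valid predictor. In the i.i.d. model,*

$$\mathbb E\operatorname{diam}_{\rm TV}\mathcal M(X_N)\le\frac C{\sqrt\alpha}\Big\{\sqrt{\mathbb E\,\chi^2(Q\|f(X))}+(K/n)^{1/4}\Big\}.$$

*Conversely, let $\alpha\le1/4$. Every i.i.d. $\alpha$-valid predictor has expected diameter at least $c\min\{1,(K/n)^{1/4}\}$ under some $P$ whose conditional distribution is uniform at every input.*

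### 3.3 The minimax price of separation

Two labels can thus confirm that a model is correct. Measuring the epistemic uncertainty of an arbitrary model is much harder. Define

$$\ell:=\min\{m,\log_2(nK)\},\qquad \rho:=\log\Big(1+\frac K{m\ell}\Big).$$

Note that $\ell\ge1$ and $\rho\le2\log K$.

**Theorem 3.4 (Minimax decomposition error).** *Let $f$ be any classifier with $f_y(x)\ge K^{-2}$, and let $\theta$ be either $\mathrm{AU}$ or $\mathrm{EU}$. In the i.i.d. model, for all $n,m\ge1$ and $K\ge2$,*

$$c\Big(\rho+\frac{\log K}{\sqrt n}\Big)\le\inf_{\hat\theta}\sup_P\,\mathbb E_P\big|\hat\theta(Z_{1:n})-\theta(P)\big|\le C\Big(\rho+\frac{\log K}{\sqrt n}\Big).$$

*Moreover, there are two laws for $Q$ that induce exactly the same distribution of bags, while their mean entropies differ by at least $c\log(1+K/m^2)$.*

The floor on $f$ only keeps the log loss bounded, and it plays no role for $\mathrm{AU}$. The upper bound is attained by an explicit estimator built from Laguerre polynomials.

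For the lower bound, approximate indistinguishability is not enough, because $n$ may be arbitrarily large. All moments of degree at most $m$ must then match exactly, on the simplex itself. We achieve this by generating $Q$ through stick-breaking. This construction is affine in each stick, so moment matching passes from one stick to the whole vector. The chain rule for entropy then adds up the gaps of the $K-1$ sticks.

### 3.4 Certifying aleatoric uncertainty at a new input

Let $\hat H:\mathcal X\to[0,\log K]$ be any proposed aleatoric score, such as the mean entropy of an ensemble. Its unknown error is

$$\operatorname{err}(P):=\{\mathbb E(\hat H(X)-H(Q))^2\}^{1/2}.$$

**Theorem 3.5 (Input-wise certification).**

*(i) For every $\hat H$ there is a radius $\hat r=\hat r(Z_{1:n})$ such that $\mathcal M(x)=\{q:|H(q)-\hat H(x)|\le\hat r\}$ is $\alpha$-valid. In the i.i.d. model,*

$$\mathbb E\,\hat r\le C\alpha^{-1/2}\{\operatorname{err}(P)+\rho+n^{-1/4}\log K\}.$$

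*(ii) Let $\alpha\le1/4$. There is a constant score $\hat H$ with the following property. For every i.i.d. $\alpha$-valid predictor, some $P$ has $\operatorname{err}(P)\le CK^{-1/10}$ and*

$$\mathbb P\{\underline H(\mathcal M(X_N))\le\hat H-c\rho+CK^{-1/10}\}\ge1/2.$$

Suppose $K\to\infty$ and $n/\log^4K\to\infty$. Then all asymptotically correct scores can be certified with vanishing slack if and only if $m\ell/K\to\infty$. Below this threshold, even a valid predictor that is handed an almost perfect score can be forced to understate aleatoric uncertainty.

## 4 RELATED WORK

**CP and credal sets.** Universality of CP for label sets is classical (Vovk et al., 2005; Tibshirani et al., 2026). Theorem 3.1 is its counterpart for an unobserved distribution. The random threshold in $\mathcal M_e$ is that of the randomised Markov inequality (Ramdas and Manole, 2023). Javanmardi et al. (2024) cover the true distribution when it is observed exactly or with a known noise bound. Zheng et al. (2026) retain latent candidates whose response laws agree with conformal evidence, in the spirit of the sufficiency half of Theorem 3.1.

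**Repeated labels.** Johnson et al. (2024) obtain valid intervals from pairs of binary labels under i.i.d. sampling. The product score and the use of Markov's inequality in Section 3.2 follow them. We add validity under exchangeability and the optimal rate for $K$ classes. Lee et al. (2023) use repeated measurements to strengthen conditional coverage. Ahdritz et al. (2025) are closest to Theorem 3.4. They estimate aleatoric entropy from the first $m$ moments of $Q$, through a calibration procedure whose sample size scales as $K^m$.

**Entropy estimation.** For a single distribution, order $K/\log K$ samples are necessary and sufficient (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). We take from this literature the pairing of polynomial approximation with moment matching, including size-biased priors. Its lower bounds do not apply when arbitrarily many inputs are pooled. The transition between $\log n$ and $m$ also appears for populations of coins (Vinayak et al., 2019). A $\sqrt K$ lower bound for entropy, up to logarithms and at constant accuracy, arises in the quantum query model (Bun et al., 2018).

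## 5 HOW MANY LABELS ARE NEEDED?

The table collects the consequences for a small target error $\varepsilon$. The last row also requires $n$ of order at least $\varepsilon^{-2}\log^2K$.

| Goal | Labels per input, necessary and sufficient |
|---|---|
| Cover the next label | $1$ |
| Shrink a valid credal set to a correct model | $2$ |
| Decompose entropy to within $\varepsilon$, with unlimited inputs | order $\sqrt{K/\varepsilon}$ |
| Decompose entropy to within $\varepsilon$, with $n$ inputs | order $\sqrt{K/\varepsilon}+K/\{\varepsilon\log(nK)\}$ |

**Take-home message.** More inputs compensate for fewer labels only logarithmically, and not at all below order $\sqrt K$. Additional singly labelled inputs cannot reduce the term $\rho$, because the two populations in its lower bound have the same mean.

## 6 SUMMARY AND DISCUSSION

With one label per input, no choice of conformal score or credal summary can separate aleatoric from epistemic uncertainty in a distribution-free way. With repeated labels, signed e-values describe all valid credal predictors, and Theorem 3.4 gives the exact order of the cost of separation.

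The results have limits. Coverage is marginal over the test input, and labels must be conditionally independent. Theorem 3.1 characterises validity under Assumption 2.1, whereas the rate lower bounds need only the i.i.d. model. The bounds in Theorem 3.5 match only up to their displayed remainder terms. Constants are not optimised, and we report no experiments.

## References

- Abellán, J., Klir, G. and Moral, S. (2006). Disaggregated total uncertainty measure for credal sets. *Int. J. General Systems*.
- Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C. and Wieder, U. (2025). Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Statist.*
- Berrut, J.-P. and Trefethen, L. N. (2004). Barycentric Lagrange interpolation. *SIAM Review*.
- Bun, M., Kothari, R. and Thaler, J. (2018). The polynomial method strikes back. *STOC*.
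- Caprio, M., Sale, Y. and Hüllermeier, E. (2025). Conformal prediction regions are imprecise highest density regions. *ISIPTA*.
- Cella, L. and Martin, R. (2022). Validity, consonant plausibility measures, and conformal prediction. *Int. J. Approx. Reasoning*.
- Chau, S. L., Zargarbashi, S. H., Sale, Y. and Caprio, M. (2026). Beyond prediction-set size: quantifying conformal uncertainty through credal geometry. arXiv:2602.01667.
- Javanmardi, A., Stutz, D. and Hüllermeier, E. (2024). Conformalized credal set predictors. arXiv:2402.10723.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
- Johnson, D., Tarlow, D., Duvenaud, D. and Maddison, C. (2024). Experts don't cheat: learning what you don't know by predicting pairs. *ICML*.
- Lee, Y., Barber, R. F. and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
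- Montgomery-Smith, S. and Schürmann, T. (2014). Unbiased estimators for entropy and class number. Preprint.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. Preprint.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing. arXiv:2608.27310.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen. *STOC*.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Vovk, V. (2025). Conformal e-prediction. *Pattern Recognition*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
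- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zheng, M., Zhou, W. and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

## A PROOFS AND DERIVATIONS

### A.1 Universality

**Proof of Theorem 3.1.** *Sufficiency.* Suppose $\phi\le\alpha\bar e$. Assumption 2.1 and (1) give

$$\mathbb P\{Q_N\notin\mathcal M(X_N)\}\le\alpha\,\mathbb E\,e(Z_{1:n};Z_N)=\alpha\,\mathbb E\,\frac1N\sum_ie(Z_{-i};Z_i)\le\alpha.$$

This also applies to $\mathcal M_e$, whose exclusion function is $\min\{1,\alpha\bar e\}$.

*Domination.* For nonempty $B$, let $q^*$ minimise $\bar e$ on $B$. The left side of (2) is $(1-\alpha\bar e(q^*))_+$. This is at most $1-\phi(q^*)=\mathbb P\{q^*\in\mathcal M(x)\}$, which proves (2).

*Necessity: a linear system.* Suppose $\mathcal M$ is $\alpha$-valid, and fix inputs $x_1,\dots,x_N$. For bags $\mathbf y=(\mathbf y_1,\dots,\mathbf y_N)$, write $\phi_i(\mathbf y_{-i},q)=\phi(z_{-i};x_i,q)$. Let $p_q$ be the multinomial law of one bag.

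Choose finite sets $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ with union dense in $\Delta$, starting from $\Gamma_1=\{q\in\Delta:mq\in\mathbb Z^K\}$. Let $F_t$ be the set of real arrays $(u_i(\mathbf y))$ satisfying

$$\bar u_i(\mathbf y_{-i},q):=\sum_{\mathbf y_i}p_q(\mathbf y_i)u_i(\mathbf y)\ge\phi_i(\mathbf y_{-i},q)\quad(q\in\Gamma_t),\qquad\sum_iu_i(\mathbf y)\le N\alpha.\tag{5}$$

*Feasibility.* If $F_t$ were empty, Farkas' lemma would give nonnegative arrays $\lambda_i$ and $\mu$ with

$$\sum_q\lambda_i(\mathbf y_{-i},q)p_q(\mathbf y_i)=\mu(\mathbf y)\ \text{ for all }i,\mathbf y,\qquad\sum_i\langle\lambda_i,\phi_i\rangle>N\alpha\sum_{\mathbf y}\mu(\mathbf y).$$

The first relation shows that $\mu$ and all the $\lambda_i$ have the same total mass. The second shows that this mass is positive, so we normalise it to one.

Each $\lambda_i(\mathbf y_{-i},q)p_q(\mathbf y_i)$ is now a joint law of the $N$ bags and a variable $Q_i$. Under this law, the $i$th bag is drawn from $Q_i$, given $Q_i$ and the other bags. These $N$ laws share the marginal $\mu$, so we can glue them by making the $Q_i$ conditionally independent given the bags.

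Permute the triples $(x_i,Q_i,\mathbf Y_i)$ uniformly at random. The resulting law satisfies Assumption 2.1. Its miscoverage is $N^{-1}\sum_i\langle\lambda_i,\phi_i\rangle>\alpha$, which contradicts validity. Hence $F_t\ne\emptyset$.

*Boundedness.* Average the last inequality in (5) over independent bags with law $|\Gamma_1|^{-1}\sum_{q\in\Gamma_1}p_q$, which has full support. The result bounds a positively weighted sum of the nonnegative numbers $\bar u_i(\mathbf y_{-i},q)$, $q\in\Gamma_1$. Each of these numbers is therefore bounded.

A polynomial of degree at most $m$ on $\Delta$ is determined by its values on $\Gamma_1$, and the functions $q\mapsto p_q(\mathbf y_i)$ are linearly independent. So $F_1$ is bounded in terms of $N,m,K$ alone.

*Selection.* The sets $F_t$ are nested, nonempty, compact and convex. Their points of least Euclidean norm converge to the unique such point $u$ of $\bigcap_tF_t$. Each is a continuous function of the right-hand sides in (5), by Hoffman's bound. Thus $u$ is measurable in $x_{1:N}$.

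By uniqueness, $u$ is equivariant under permutations of the indices. Hence $u_i(\mathbf y)=\alpha e(z_{-i};z_i)$ for a single bounded measurable function $e$, symmetric in its first $n$ arguments.

Finally, $\mathcal M(x)$ is closed, so $\phi$ is lower semicontinuous in $q$ by Fatou's lemma. The inequality $\alpha\bar e\ge\phi\ge0$ therefore extends from $\bigcup_t\Gamma_t$ to $\Delta$. Together with (5), this gives (1). ∎

### A.2 Signed split conformal prediction

**Proof of Proposition 3.2.** *Validity.* Write

$$s_i=s(Z_i),\qquad S=\sum_{i\le N}s_i,\qquad \gamma=\sqrt{Nv}+2B,\qquad g(t)=\frac1{t_++\gamma},\qquad g_i=g(S-s_i).$$

Since $|g_i-g(S)|\le|s_i|g_i/\gamma$ and $Sg(S)\le1$,

$$\sum_is_ig_i\le1+\gamma^{-1}\sum_is_i^2g_i.$$

The factor $g_N$ depends only on $Z_{1:n}$. Assumption 2.1 therefore gives

$$M:=\mathbb E\sum_is_ig_i=N\,\mathbb E[\bar s(X_N,Q_N)g_N],\qquad\mathbb E\sum_is_i^2g_i\le Nv/\gamma+BM.$$

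With $\beta=\sqrt{Nv}/\gamma\le1$, we obtain $M\le1+\beta^2+(1-\beta)M/2$, and hence $M\le2$. Miscoverage is the event $N\bar s(X_N,Q_N)g_N>2/\alpha$. Markov's inequality bounds its probability by $\alpha$.

*Size.* Let $\mu=\mathbb E\bar s(X,Q)$. In the i.i.d. model,

$$\mathbb E\Big(\sum_{i\le n}s_i\Big)_+\le n\mu+\sqrt{nv+nB\mu}\le\tfrac32n\mu+\sqrt{nv}+\tfrac12B.$$

This implies (3). ∎

### A.3 Random populations and the two-label rate

All lower bounds use the following standard device (compare Barber, 2020). Given a law $\Pi$ on $\Delta$, let $P_X$ be uniform on $J$ distinct inputs, and draw their conditional distributions independently from $\Pi$. This defines a *random population* $P$.

Let $\mathbb P_\Pi$ be the sampling law in which each $Q_i$ is instead drawn afresh from $\Pi$, independently of the inputs.

**Lemma A.1.** *Averaged over the random population, the law of the $N$ triples is within TV distance $N^2/J$ of $\mathbb P_\Pi$. For bounded $F$, the random number $\mathbb E_PF(X,Q)$ has variance at most $\|F\|_\infty^2/J$.*

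*Proof.* The two laws agree when the $N$ inputs are distinct. The second quantity is an average of $J$ independent terms. ∎

Below, $o(1)$ refers to $J\to\infty$ with $n,m,K$ fixed. An i.i.d. $\alpha$-valid predictor has coverage at least $1-\alpha-o(1)$ under $\mathbb P_\Pi$.

**Proof of Corollary 3.3.** *Upper bound.* Put $w_y=f_y+1/K$, so that $\sum_yw_y=2$. By Cauchy–Schwarz,

$$\bar s=\sum_y(q_y-f_y)^2/w_y\ge2d_{\rm TV}(q,f)^2.$$

Expanding (4) gives $\mathbf 1\{y_1=y_2\}/w_{y_1}$ plus a term in $[-2,1]$. Therefore

$$\mathbb E_qs^2\le8+2\sum_yq_y^2/w_y^2\le8+4K+4K\bar s\le8K+4K\bar s.$$

The diameter is at most $\min\{1,(2\hat t)^{1/2}\}$. Now apply (3) and Jensen's inequality.

*Lower bound.* We use the perturbations of Paninski (2008). Pair the classes, leaving one at probability $1/K$ if $K$ is odd. Under $\Pi$, each pair independently receives probabilities $(1\pm\varepsilon)/K$ in random order. Every draw is at TV distance at least $\varepsilon/3$ from uniform.

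Two ordered labels have law $(1+\varepsilon^2\kappa(y_1,y_2))/K^2$, where $\kappa=\pm1$ if both belong to the same pair and $\kappa=0$ otherwise. The $\chi^2$ divergence of this law from uniform is at most $2\varepsilon^4/K$. Take $\varepsilon^4=\min\{1,K/n\}/64$. By Pinsker's inequality, the observed data under $\mathbb P_\Pi$ and under uniform labels are within TV distance $1/8$.

Under uniform labels, $\mathcal M(X_N)$ therefore meets the support of $\Pi$ with probability at least $5/8-o(1)$. It contains the uniform distribution with probability at least $3/4$. Both events occur with probability at least $3/8-o(1)$. ∎

### A.4 An entropy statistic with small bias

**Lemma A.2.** *There is a statistic $G$ of $\lfloor m/2\rfloor$ labels such that, for every $q$,*

$$0\le H(q)-\mathbb E_qG\le C\rho,\qquad\operatorname{sd}_q(G)\le C(\log K+n^{1/4}\rho).$$

*Proof.* If $m<10$ or $K>m^4$, then $\rho\ge c\log K$ and $G=0$ suffices. Otherwise set $k=\lfloor m/5\rfloor$ and $d=\max\{1,\lfloor\ell/40\rfloor\}$. Then

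$$2d\le k,\qquad2k+1\le m/2,\qquad kd\ge m\ell/800,\qquad25^d\le25(nK)^{1/8}.$$

*The approximating polynomial.* The Laguerre polynomial $L_d(u)=\sum_i\binom di(-u)^i/i!$ has only positive real roots. It satisfies $|L_d(u)|\le e^{u/2}$ for $u\ge0$ (Szegő, 1975, (7.21.3)).

Put $\Lambda=L_d^2$ and $R(x)=(1-x)^k\Lambda(kx)$. Then $0\le R\le1$ on $[0,1]$, and $R(-s)\ge(1+kds)^2$ for $s\ge0$. Define

$$p(x):=x(1-x)\int_0^\infty\frac{1-R(x)/R(-s)}{(x+s)(1+s)}\,ds.$$

Without the term $R(x)/R(-s)$, this expression equals $x\log(1/x)$. Hence, for $0<x\le1$,

$$0\le x\log\frac1x-p(x)\le x\int_0^\infty\frac{ds}{(x+s)(1+kds)^2}\le x\int_0^{1/(kd)}\frac{ds}{x+s}=x\log\Big(1+\frac1{kdx}\Big).$$

The last inequality holds because $1/(x+s)$ decreases in $s$, while $(1+kds)^{-2}$ is at most one and has integral $1/(kd)$. Also $p(0)=0$. Jensen's inequality with weights $q_y$ now gives

$$0\le H(q)-\sum_yp(q_y)\le\log\Big(1+\frac K{kd}\Big)\le C\rho.\tag{6}$$

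*Splitting the polynomial.* Write $\Lambda(-u)=\sum_{i=0}^{2d}\lambda_iu^i$ and $z=(1-x)/(1+s)$. Then

$$1-\frac{R(x)}{R(-s)}=(1-z^k)+z^k\,\frac{\Lambda(-ks)-\Lambda(kx)}{\Lambda(-ks)}.$$

Dividing each part by $(x+s)(1+s)$ and integrating gives $p=p_1+p_2$, where

$$p_1(x)=\sum_{j=1}^k\frac{x(1-x)^j}j,\qquad p_2(x)=(1-x)^{k+1}\sum_{j=1}^{2d}(-1)^{j-1}b_j(kx)^j,$$

$$b_j=\int_0^\infty\frac{\sum_{i\ge j}\lambda_i(ks)^{i-j}}{\Lambda(-ks)}\,\frac{ds}{(1+s)^{k+1}}.$$

The $\lambda_i$ are elementary symmetric functions of positive numbers, so $\lambda_i\le\lambda_j\lambda_{i-j}$. Therefore $0\le b_j\le\lambda_j/k$.

*Estimating the first part.* We truncate the waiting-time estimator of Montgomery-Smith and Schürmann (2014). Let $W$ count the labels strictly between the first label and its first recurrence, capped at $k$. Then $\mathbb P(W\ge j)=\sum_yq_y(1-q_y)^j$ for $j\le k$. So $G_1=\sum_{j=1}^W1/j$ is unbiased for $\sum_yp_1(q_y)$.

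We have $\mathbb EW\le K$ and $G_1\le\log(e+eW)$. Since $\log^2$ is concave on $[e,\infty)$, it follows that $\mathbb EG_1^2\le C\log^2K$.

*Estimating the second part.* Let $r_y$ count class $y$ among the first $2k+1$ labels, and let $(r)_j$ denote the falling factorial. Define

$$g(r)=\frac{(k)_r}{(2k+1)_r}\sum_{j=1}^{2d}(-1)^{j-1}b_jk^j\frac{(r)_j}{(k)_j},\qquad G_2=\sum_yg(r_y).$$

Given $r_y=r$, the product of the two ratios is the probability that $k+1$ specified labels differ from $y$ and $j$ other specified labels equal $y$. Thus $\mathbb E_qg(r_y)=p_2(q_y)$.

The first ratio is at most $2^{-r}$ and vanishes for $r>k$. For $r\le k$, the second is at most $(r/k)^j$. Moreover, $r^i/i!\le4^ie^{r/4}$ gives $L_d(-r)\le5^de^{r/4}$. Consequently,

$$|g(r)|\le2^{-r}\Lambda(-r)/k\le25^d(\sqrt e/2)^r/k.$$

Apply the Efron–Stein inequality, deleting one label at a time. Since $\sqrt e/2<1$ and at most $\min\{K,m\}$ classes occur,

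$$\operatorname{Var}G_2\le\mathbb E\sum_{y:r_y\ge1}r_y\{g(r_y)-g(r_y-1)\}^2\le C\min\{K,m\}\frac{(nK)^{1/4}}{m^2}.$$

We claim that this is at most $C\sqrt n\,\rho^2$. If $K\le m\ell$, this follows from $\rho\ge cK/(m\ell)$ and $\ell\le C(nK)^{1/8}$. If $m\ell<K\le m^4$, the displayed bound is at most $Cn^{1/4}$, while $\rho\ge\log2$.

Together with (6), this proves the lemma for $G=G_1+G_2$. ∎

### A.5 Indistinguishable populations by stick-breaking

**Lemma A.3.** *There are laws $\Pi_+,\Pi_-$ on $\Delta$ with equal means such that, writing $A_\pm=\int H\,d\Pi_\pm$:*

*(a) $A_+-A_-\ge c\rho$.*

*(b) The induced laws of $n$ independent bags are within TV distance $1/16$. They coincide if $\ell=m$.*

*(c) $\operatorname{Var}_{\Pi_\pm}H\le C\log^2(mK)/m$.*

*Proof. Interpolation weights.* Let $D$ be the even integer in $[\ell+4,\ell+6)$, so that $D\le7\ell$. Set

$$\tau=\frac1{100mD},\qquad a=\min\Big\{\frac\tau2,\frac1K\Big\},\qquad x_j=\tau\Big(1+D^2\sin^2\frac{j\pi}{2D}\Big),\quad j=0,\dots,D.$$

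Then $\tau(1+j^2)\le x_j\le D/(50m)<1$. Let $w_j$ be the value at $a$ of the $j$th Lagrange basis polynomial for these nodes. The signed measure

$$\sigma=\delta_a-\sum_jw_j\delta_{x_j}$$

annihilates polynomials of degree at most $D$.

Since $a<x_0$, the sign of $w_j$ is $(-1)^j$. The rescaled Chebyshev polynomial $t(x)=T_D(1-2(x-\tau)/(\tau D^2))$ satisfies $t(x_j)=(-1)^j$. Hence

$$\sum_j|w_j|=t(a)\le T_D(1+2/D^2)\le\cosh2<4.$$

The positive and negative parts $\sigma_\pm$ therefore have a common mass $b\in[1,5/2]$.

*The law of one stick.* Put $\nu_\pm(dx)=a\,\sigma_\pm(dx)/(bx)$ on $x>0$. This has mass at most one, and we place the remainder at zero. Both laws have mean $a$, and their moments agree up to order $D+1$.

*The entropy gap for one stick.* Let $h$ be binary entropy. Then $h(x)/x=\log(1/x)+\psi(x)$, where $\psi(x)=1-\sum_{r\ge1}x^r/\{r(r+1)\}$. The interpolation remainder formula gives, for some $\xi\in(0,1)$,

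$$\int\psi\,d\sigma=\frac{\psi^{(D+1)}(\xi)}{(D+1)!}\prod_{j=0}^D(a-x_j)>0.$$

Indeed, the derivative is negative, and so is the product because $D$ is even.

For $s\ge0$, the interpolation error of $1/(x+s)$ at $a$ is exactly

$$\int\frac{\sigma(dx)}{x+s}=\frac1{a+s}\prod_{j=0}^D\frac{x_j-a}{x_j+s}>0.$$

For $s\le\tau$, this product is at least $\prod_{j\ge0}\{1+3/(1+2j^2)\}^{-1}>0$. Now integrate over $s$, using $\log(1/x)=\int_0^\infty\{(x+s)^{-1}-(1+s)^{-1}\}\,ds$ and the fact that $\sigma$ has total mass zero. We obtain

$$\int h\,d(\nu_+-\nu_-)\ge\frac ab\int\log\frac1x\,\sigma(dx)\ge c\,a\log\Big(1+\frac\tau a\Big).\tag{7}$$

*Stick-breaking.* Draw $V_1,\dots,V_{K-1}$ independently from $\nu_\pm$, and put $S_j=\prod_{i<j}(1-V_i)$. Let $\Pi_\pm$ be the law of

$$q=(S_1V_1,\ \dots,\ S_{K-1}V_{K-1},\ S_K).$$

The mean of $q$ is the same under both laws, because it depends on $\nu_\pm$ only through $a$.

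*Proof of (a).* The chain rule gives $H(q)=\sum_{j<K}S_jh(V_j)$. Since $a\le1/K$,

$$\sum_{j<K}\mathbb ES_j=\frac{1-(1-a)^{K-1}}a\ge\frac{1-e^{-aK/2}}a\ge\frac K4.$$

By (7), $A_+-A_-\ge c\,aK\log(1+\tau/a)$. For either value of $a$, this is at least $c\log(1+K\tau)$. As $\tau\ge1/(700m\ell)$, part (a) follows.

*Proof of (b).* To generate a bag, toss $m$ coins of bias $V_j$ for each $j<K$. The $i$th label is the first $j$ whose $i$th coin succeeds, or $K$ if there is none. The $n$ bags are thus a function of $n(K-1)$ independent strings of $m$ coin tosses.

A string with $i$ successes has probability $\int x^i(1-x)^{m-i}d\nu_\pm$. Expand this in powers of $x$ and use $\sum_i\binom mi\binom{m-i}{r-i}=2^r\binom mr$. The TV distance between the two laws of one string is then at most

$$\sum_{r=D+2}^m2^r\binom mr\Big(\frac D{50m}\Big)^r\le\sum_{r\ge D+2}\Big(\frac{2e}{50}\Big)^r\le2^{-D}.$$

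If $\ell=m$, the first sum is empty. Otherwise $\ell=\log_2(nK)$, and the total distance is at most $nK2^{-D}\le1/16$.

*Proof of (c).* Let $\omega(x)=\prod_j(x-x_j)$, so that $|w_j|(x_j-a)=|\omega(a)/\omega'(x_j)|$. Our nodes are an affine image of the Chebyshev extreme points. For these, $1/|\omega'(x_j)|$ is constant at interior nodes and half as large at the endpoints (Berrut and Trefethen, 2004). Therefore

$$|w_j|x_j\le2|w_j|(x_j-a)\le4|w_0|(x_0-a)\le16\tau.$$

It follows that $\mathbb EV_j^2\le a\{a+16\tau(D+1)\}\le Ca/m$.

Reveal the $V_j$ in order. The $j$th martingale increment of $H(q)$ is $S_j(\zeta_j-\mathbb E\zeta_j)$, where $\zeta_j=h(V_j)-V_jH_j$. Here $H_j\in[0,\log K]$ is the mean entropy of the construction on the remaining $K-j$ classes.

Nonzero values of $V_j$ are at least $a$, so $|\zeta_j|\le CV_j\log(mK)$. Also $\sum_j\mathbb ES_j^2\le\sum_j\mathbb ES_j\le1/a$. Summing the variances of the increments proves (c). ∎

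### A.6 The minimax rate

**Proof of Theorem 3.4.** *Upper bound.* Average the statistic $G$ of Lemma A.2 over the $n$ examples. Its bias for $\mathrm{AU}$ is at most $C\rho$. Since $|\mathbb E_qG|\le C\log K$, the law of total variance bounds the standard deviation of the average by

$$C(\log K+n^{1/4}\rho)/\sqrt n.$$

For $\mathrm{EU}$, subtract this estimate from the empirical log loss, whose terms lie in $[0,2\log K]$.

*The lower bound $\rho$.* Draw random populations $P_\pm$ from the laws $\Pi_\pm$ of Lemma A.3. By Lemma A.1, $\mathrm{AU}(P_\pm)$ is within $o(1)$ of $A_\pm$ in mean.

Total uncertainty is linear in the conditional distributions, and $\Pi_\pm$ have equal means. So $\mathrm{TU}(P_+)$ and $\mathrm{TU}(P_-)$ concentrate around the same number. For either target, $\theta(P_\pm)$ therefore concentrate around two numbers at distance $A_+-A_-$.

The averaged data laws are within TV distance $1/16+o(1)$. Le Cam's two-point inequality bounds the maximal risk below by $\frac{15}{32}(A_+-A_-)-o(1)$. Let $J\to\infty$ and apply Lemma A.3(a).

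*The lower bound $\log K/\sqrt n$.* Take two inputs $x,x'$ at which the integrand of $\theta$ differs by at least $\log K$. For $\mathrm{AU}$, use a point mass and the uniform distribution. For $\mathrm{EU}$, use $f(x)$ and a point mass at the least likely class under $f(x')$.

Set $P_X(x')=\frac12\pm\frac1{8\sqrt n}$. The two values of $\theta$ differ by at least $\log K/(4\sqrt n)$. By Pinsker's inequality, the data laws are within TV distance $1/2$. Le Cam's inequality gives the claim.

*Exact indistinguishability.* Apply Lemma A.3 with $n=2^m$, for which $\ell=m$. ∎

### A.7 Input-wise certification

**Proof of Theorem 3.5.** *Part (i).* Compute copies $G',G''$ of $G$ from disjoint halves of the labels, and set

$$s=(G'-\hat H(x))(G''-\hat H(x)).$$

Then $\bar s(x,q)=(\mathbb E_qG-\hat H(x))^2$ lies in $[0,C\log^2K]$. With $\eta=C(\log K+n^{1/4}\rho)$, Lemma A.2 gives

$$\mathbb E_qs^2\le(\bar s+\eta^2)^2\le2\eta^4+C\log^2K\cdot\bar s.$$

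Apply Proposition 3.2 with $v=2\eta^4$ and $B=C\log^2K$. Take $\hat r=\hat t^{1/2}+C\rho$, where $C\rho$ is the bias bound in Lemma A.2. The band of radius $\hat r$ contains the valid set $\{q:\bar s\le\hat t\}$, so it is valid. By (3),

$$\mathbb E\hat t\le C\alpha^{-1}\{\operatorname{err}(P)^2+\rho^2+n^{-1/2}\log^2K\}.$$

Jensen's inequality proves (i).

*Part (ii).* Apply Lemma A.3 with $m'=\max\{m,\lceil K^{1/4}\rceil\}$ in place of $m$. Property (b) persists for bags of size $m$, by subsampling.

We still have $A_+-A_-\ge c\rho$. Indeed, if $m'>m$, the gap is at least $c\log(1+\sqrt K/4)\ge c\log K$. Since $K\le(m')^4$, property (c) bounds both standard deviations of $H$ by $\delta=CK^{-1/10}$.

Set $\hat H\equiv A_+$. Let $E$ be the event that $\mathcal M(X_N)$ contains a distribution of entropy at most $A_-+4\delta$. Validity and Chebyshev's inequality give

$$\mathbb P_{\Pi_-}(E)\ge1-\tfrac14-\tfrac1{16}-o(1).$$

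The event $E$ depends only on the observed data and the seed. Property (b) therefore gives $\mathbb P_{\Pi_+}(E)\ge5/8-o(1)$.

By Lemma A.1, the same bound holds on average over the random population $P_+$. That lemma also shows that $\operatorname{err}(P_+)\le2\delta$ with probability $1-o(1)$. For large $J$, some realisation $P$ thus has both $\operatorname{err}(P)\le2\delta$ and $\mathbb P(E)\ge1/2$. On $E$,

$$\underline H(\mathcal M(X_N))\le A_-+4\delta\le\hat H-c\rho+4\delta,$$

which proves (ii). ∎
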